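# Soft GRAND with Envelope Orders: Necessity of Tilt Closure on Smooth Nondegenerate Channel Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior-envelope order for Soft GRAND ranks candidate words by the supremum of a family of product posteriors. It is known to attain Gallager's uniform-input random-coding exponent when the family has subexponential conditional Shtarkov complexity and contains suitable power tilts of the true posterior. We prove a converse. Consider a smooth, nondegenerate one-parameter class of memoryless channels with positive densities, and any separable posterior family with subexponential complexity and a strictly positive member. For almost every channel, and all but countably many rates between the critical rate and the mutual information, the order attains Gallager's exponent if and only if the tilt associated with that rate lies in the closure of the family. For binary input, we identify the degenerate channels exactly. For generalized-Gaussian BPSK with uncertain shape, the known scale enlargement by $2^{1/\beta_-}$ is optimal. The method also applies to generalized-likelihood decoding over smooth compact convex classes in which no posterior is a tilt of another. At a rate below all the mutual informations, that decoder attains Gallager's exponent throughout the class if and only if the exponent is constant over the class. Finally, without tilts, a family of subexponential complexity that contains the true posterior retains half of Gallager's exponent, and the constant is sharp.

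## 1 Introduction

Soft GRAND tests candidate words one at a time and stops at the first codeword. For an unknown channel, Razeghi [1] ranks the candidates by the supremum of a family of product posteriors. When the family is the one induced by the prescribed channel class, this order is exactly minimax for a finite-block rank regret. To obtain Gallager's exponent, [1] enlarges the family by the normalized powers $p^\alpha$, $1/2\le\alpha\le1$, of each admissible posterior $p$. Whether the enlargement is needed is left open there.

One might expect that it is not. A tilt of $p$ induces the same order as $p$, so the enlargement adds no new matched order. It is superfluous for BPSK in Gaussian noise of unknown variance. The decoder could also replace the tilts by kernels unrelated to the channel class. We show that, on smooth nondegenerate classes, no replacement of subexponential complexity works at all rates.

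The argument has two parts. At a given rate, errors are dominated by a tilted joint law. The exponent is preserved only if the member of the family that best fits this law is a power of the true posterior. If it is the wrong power, the fit must nevertheless be stationary in the channel parameter, and typically at uncountably many rates. Analytic continuation turns this requirement into an identity that nondegenerate channels violate.

All channels below are memoryless with positive densities, and all metric families are separable and independent of the blocklength. The results are as follows.

1. **Necessity of tilt closure.** Let a smooth one-parameter class be nondegenerate almost everywhere. Let a posterior family have subexponential Shtarkov complexity and a strictly positive member. Its envelope order attains Gallager's exponent for every channel and rate if and only if its closure contains every tilt of order $\alpha\in[1/2,1]$. The equivalence also holds rate by rate above the critical rate, for almost every channel and all but countably many rates (Theorem 2).

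2. **Binary input.** A channel is degenerate exactly when the derivative of the reliability, averaged over outputs of equal reliability, is proportional to that reliability (Proposition 2). Generalized-Gaussian BPSK with uncertain shape is nondegenerate. Among the families in item 1, there is therefore a smallest closed one that works, and the scale factor $2^{1/\beta_-}$ of [1] cannot be reduced (Theorem 3).

3. **Generalized-likelihood decoding.** Consider a smooth compact convex class in which no posterior is a tilt of another, and a rate below all its mutual informations. The generalized-likelihood order attains Gallager's exponent for all channels if and only if that exponent is the same for all channels (Theorem 4).

4. **Size of the loss.** A posterior family of subexponential complexity that contains the true posterior retains at least half of Gallager's exponent. The minimax order for two binary symmetric channels can come arbitrarily close to this bound (Theorem 5).

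## 2 Related Work

GRAND and its soft version were introduced in [2], [3]. The closest result is the sufficient condition of [1, Theorems 13 and 15], to which Theorems 2 and 3 are converses. Proposition 1 follows the proof in [1]. It also removes the assumption made there that observations of high complexity are exponentially rare.

Lapidoth and Ziv [5] showed by example that generalized-likelihood decoding need not be universal. Theorem 4 gives a necessary and sufficient condition for tilt-free smooth classes. Abbe and Zheng [8] studied decoders that maximize over finitely many additive metrics, including posterior metrics, and gave conditions for achieving compound capacity. Their criterion is the worst-case rate, whereas ours is the exponent of each channel.

Feder and Lapidoth [6] obtain universal decoders by merging ranked lists. Elkayam and Feder [7] merge metrics after converting them to pairwise error probabilities, noting that raw scores have no common scale. These decoders are not envelopes of product metrics, and our converses do not apply to them. We use list merging in the proof of Theorem 4(i).

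For a single metric, the role of tilted families in guessing is described in [9], [10], and mismatched noise-guessing exponents are derived in [11]. Theorem 1 is an analogue for envelopes of the principle that only tilts of the true metric are lossless. The lower bound in Theorem 5 is a threshold-decoding bound in the manner of Shannon [16].

## 3 Channel Model and Envelope Orders

### 3.1 Tilted laws and Gallager's exponent

Logarithms are natural. The input alphabet $\mathcal A$ is an Abelian group of size $a\ge2$, and the output space $\mathcal Y$ is standard Borel. A channel $W$ has densities $w(y|x)>0$ with respect to a common measure $\mu$, which we may take to be a probability measure. Let $P$ be the joint law under uniform input, $p(x|y)$ the posterior, and $I$ the mutual information. We always assume $I>0$.

For $\lambda\ge0$, put $Z_\lambda(y)=\sum_xp(x|y)^\lambda$ and $p^{(\lambda)}=p^\lambda/Z_\lambda$. For $\rho\in[0,1]$ and $\alpha=1/(1+\rho)$, define

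$$
\Lambda(\rho)=\ln\mathbb E_PZ_\alpha(Y)^{1+\rho},\qquad
\frac{dQ_\rho}{dP}=e^{-\Lambda(\rho)}\,p^{(\alpha)}(x|y)^{-\rho}. \tag{1}
$$

The law $Q_\rho$ has posterior $p^{(\alpha)}$ and output marginal $e^{-\Lambda(\rho)}Z_\alpha^{1+\rho}P_Y\le aP_Y$. For a rate $R\in(0,\ln a)$, write $c=\ln a-R$. Gallager's uniform-input exponent [4] is

$$
E_r(R)=\max_{0\le\rho\le1}\{\rho c-\Lambda(\rho)\}.
$$

The Donsker–Varadhan and cross-entropy inequalities give, for every joint law $Q'$,

$$
\Lambda(\rho)\ge\rho H_{Q'}(X|Y)-D(Q'\|P), \tag{2}
$$

with equality exactly when $Q'=Q_\rho$. Hence the continuous function $H_\rho=H_{Q_\rho}(X|Y)$ is strictly increasing and equals $\Lambda'(\rho)$. The rate $R(\rho)=\ln a-H_\rho$ decreases from $I$ to the critical rate $R(1)$.

For $0<R<I$, let $\rho(R)$ be the inverse of this map above the critical rate, and $1$ below it. With $Q=Q_{\rho(R)}$ and $H=H_{\rho(R)}$, we have $H\le c<\ln a$ and

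$$
E_r(R)=D(Q\|P)+c-H. \tag{3}
$$

For $R\ge I$, the exponent is zero.

### 3.2 Envelope orders

A *metric family* $\mathcal F$ is a set of measurable functions $f:\mathcal A\times\mathcal Y\to[0,1]$. We assume separability: every member is a pointwise limit of a sequence from one countable subfamily. The envelope is

$$
m_n(x^n,y^n)=\sup_{f\in\mathcal F}\prod_{i=1}^nf(x_i,y_i).
$$

The *envelope order* queries words in nonincreasing $m_n$. As in [1], ties are broken lexicographically in the correction $x^n\ominus h_n(y^n)$, where $h_n$ is a measurable reference decision.

Let $\overline{\mathcal F}$ be the closure of $\mathcal F$ in $\mu$-measure, with almost-everywhere equal functions identified. Passing to the countable subfamily changes neither $m_n$ nor $\overline{\mathcal F}$, so we may assume that $\mathcal F$ is countable. Taking an almost-everywhere convergent sequence shows that, for each $f\in\overline{\mathcal F}$,

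$$
m_n(x^n,y^n)\ge\prod_if(x_i,y_i)\quad\text{for all $x^n$ and almost every $y^n$.} \tag{4}
$$

Codebooks are uniform $M_n$-subsets of $\mathcal A^n$, with $\ln M_n=nR+o(n)$. Let $G_n$ be the rank of the transmitted word. By [1, Theorem 8 and the proof of Theorem 11], the ensemble-average error probability $\overline P_e$ lies between $1-e^{-1}$ and $1$ times $\mathbb E_P\min\{1,(M_n-1)(G_n-1)/(a^n-1)\}$. Therefore

$$
\overline P_e=e^{o(n)}\,\mathbb E_P\min\{1,(G_n-1)e^{-nc}\}. \tag{5}
$$

Put $E_{\mathcal F}(R)=\liminf_n-n^{-1}\ln\overline P_e$. We say that $\mathcal F$ *attains* $E_r(R)$ if $E_{\mathcal F}(R)\ge E_r(R)$.

Call a joint law $Q'$ *$P$-bounded* if $Q'_Y\le BP_Y$ for some constant $B$.

**Definition 1 (Regular family).** A family $\mathcal F$ is *regular at $W$* if $\overline{\mathcal F}$ is compact and, for every $P$-bounded $Q'$ and $\eta\in(0,1)$, the class $\{\ln(f\vee\eta):f\in\mathcal F\}$ satisfies the uniform law of large numbers in probability under $Q'$.

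### 3.3 Conditional Shtarkov complexity

A *posterior family* $\mathcal V$ is a metric family whose members satisfy $\sum_xf(x,y)=1$. Its Shtarkov normalizer is $C_n(y^n)=\sum_{x^n}m_n(x^n,y^n)\in[1,a^n]$. We call $\mathcal V$ *subexponential at $W$* if $n^{-1}\ln C_n(Y^n)\to0$ in $P$-probability. The complexity hypothesis of [1, Theorem 13] implies this condition.

**Lemma 1 (Consequences of subexponential complexity).** *If $\mathcal V$ is subexponential at $W$, then $\mathbb E_{Q'}C_n=e^{o(n)}$ for every $P$-bounded $Q'$, and $\mathcal V$ is regular at $W$.*

*Proof.* We use the self-bounding inequality of [12]. Let $S\ge0$ be a function of independent variables, and let $S_i$ not depend on the $i$th variable. If $0\le S-S_i\le1$ and $\sum_i(S-S_i)\le S$, then $\ln\mathbb Ee^{sS}\le(e^s-1)\mathbb ES$ for $s\ge0$.

Let $m^{[i]}$ and $C^{[i]}$ be the envelope and normalizer with coordinate $i$ deleted. Normalization gives $C^{[i]}\le C_n\le aC^{[i]}$. Also $m_n^{n-1}\le\prod_im^{[i]}$. The functional Loomis–Whitney inequality [13] then yields

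$$
C_n\le\sum_{x^n}\prod_i(m^{[i]})^{1/(n-1)}\le\prod_i(C^{[i]})^{1/(n-1)}.
$$

Thus $S=\log_aC_n$ is self-bounding. Since $\mathbb E_PS=o(n)$, we obtain $\mathbb E_PC_n^t=e^{o(n)}$ for every $t\ge0$. If $Q'_Y\le BP_Y$, then for every $\epsilon>0$,

$$
\mathbb E_{Q'}C_n\le e^{\epsilon n}+(aB)^ne^{-t\epsilon n}\,\mathbb E_PC_n^t .
$$

Choosing $t\epsilon>\ln(aB)$ proves the first claim.

Let $d_n(f,g)=n^{-1}\sum_{i,x}|f(x,y_i)-g(x,y_i)|$. Suppose that $N$ members of $\mathcal V$ are pairwise $\epsilon$-separated in $d_n$, and let $F_1,\dots,F_N$ be their product pmfs. Two pmfs at $\ell_1$-distance $\delta$ have Bhattacharyya coefficient at most $1-\delta^2/8$. Hence

$$
C_n\ge\sum_{x^n}\Big(\sum_jF_j-\sum_{j<k}\min\{F_j,F_k\}\Big)\ge N-\binom N2e^{-n\epsilon^2/8}.
$$

This is at least $N/2$ whenever $N\le e^{n\epsilon^2/8}$. So the $d_n$-packing numbers at each fixed radius are $e^{o(n)}$ in $Q'$-probability. The same holds for the empirical $L^1$ covering numbers of $\{\ln(f\vee\eta)\}$, since $t\mapsto\ln(t\vee\eta)$ is Lipschitz. For a countable uniformly bounded class, this implies the uniform law of large numbers [14, Theorem 2.4.3].

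Finally, suppose that $\mathcal V$ contains an infinite sequence that is $\epsilon$-separated in $\mathbb E_Pd_1$. By Hoeffding's inequality, each pair fails to be $\epsilon/2$-separated in $d_n$ with probability at most $e^{-n\epsilon^2/8}$. The first $\lceil e^{n\epsilon^2/32}\rceil$ members are then $\epsilon/2$-separated with probability tending to one, a contradiction. Thus $\mathcal V$ is totally bounded in $L^1(P_Y)$. As $P_Y$ and $\mu$ are equivalent, $\overline{\mathcal V}$ is compact. ∎

**Proposition 1 (Sufficiency of the tilt).** *Let $\mathcal V$ be subexponential at $W$, let $0<R<I$, and put $\rho=\rho(R)$. If $p^{(1/(1+\rho))}\in\overline{\mathcal V}$, then $\mathcal V$ attains $E_r(R)$.*

*Proof.* Put $\alpha=1/(1+\rho)$. By (4), $G_n\le C_n/m_n\le C_n/\prod_ip^{(\alpha)}(X_i|Y_i)$. Equations (5) and (1), with $\min\{1,t\}\le t^\rho$, give

$$
\overline P_e\le e^{-n(\rho c-\Lambda(\rho))+o(n)}\,\mathbb E_{Q_\rho}C_n^\rho .
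$$

The last factor is $e^{o(n)}$ by Lemma 1. ∎

## 4 Best-Fitting Metrics and Error Exponents

Fix $W$ and $0<R<I$, and let $Q$ and $H$ be as in (3). For a joint law $Q'$, define the *best fit*

$$
J_{\mathcal F}(Q')=\sup_{f\in\overline{\mathcal F}}\mathbb E_{Q'}\ln f\in[-\infty,0].
$$

**Lemma 2 (Score of the transmitted word).** *Let $\mathcal F$ be regular at $W$ and let $Q'$ be $P$-bounded. Then the supremum is attained. For every $t>J_{\mathcal F}(Q')$, we have $m_n(X^n,Y^n)\le e^{nt}$ with $Q'$-probability tending to one.*

*Proof.* The functions $f\mapsto\mathbb E_{Q'}\ln(f\vee\eta)$ are continuous on the compact set $\overline{\mathcal F}$. They decrease to $\mathbb E_{Q'}\ln f$ as $\eta\downarrow0$. The limit is upper semicontinuous, so it attains its supremum.

Take $J_{\mathcal F}(Q')<t'<t$. The compact sets $\{f:\mathbb E_{Q'}\ln(f\vee\eta)\ge t'\}$ are nested and have empty intersection, so one of them is empty. Apply the uniform law of large numbers for that $\eta$. ∎

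**Lemma 3 (Change of measure).** *There are joint laws $Q^s$, $0<s<1$, with $(1-s)Q\le Q^s\le(1+s)Q$, such that the following holds for all sufficiently small $s$. If an order has $G_n\ge2e^{nH}$ with $Q^s$-probability tending to one, then*

$$
\limsup_n-n^{-1}\ln\overline P_e<E_r(R). \tag{6}
$$

*Proof.* By (1), $\imath=\ln(dQ/dP)$ is $Q$-integrable. It is nonconstant because $p$ is not almost everywhere uniform. Let $A=\{\imath>\mathbb E_Q\imath\}$, $v=Q(A)-\mathbf 1_A$, and $Q^s=(1+sv)Q$. Then $\mathbb E_Q[v\imath]<0$, and for small $s$,

$$
D(Q^s\|P)=D(Q\|P)+s\,\mathbb E_Q[v\imath]+O(s^2)<D(Q\|P).
$$

By the law of large numbers for $\ln(dQ^s/dP)$, the stated event has $P$-probability at least $e^{-nD(Q^s\|P)-o(n)}$. By (5), the left side of (6) is at most $D(Q^s\|P)+c-H$. Now use (3). ∎

Each $Q^s$ is $P$-bounded. Since all metrics have nonpositive logarithms,

$$
J_{\mathcal F}(Q^s)\le(1-s)J_{\mathcal F}(Q). \tag{7}
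$$

**Lemma 4 (Competing words).** *Let $\mathcal F$ be regular at $W$. Suppose that $f\in\overline{\mathcal F}$ and a kernel $T(x|y)$ satisfy*

$$
H_{Q_YT}(X|Y)>H,\qquad \mathbb E_{Q_YT}\ln f>J_{\mathcal F}(Q). \tag{8}
$$

*Then the envelope order satisfies (6).*

*Proof.* Both left sides in (8) change by $O(s)$ when $Q_Y$ is replaced by $Q^s_Y$. By (7), we can choose a small $s$, a number $\delta>0$, and reals $t<t'$ with

$$
H_{Q^s_YT}(X|Y)>H+\delta,\qquad J_{\mathcal F}(Q^s)<t<t'<\mathbb E_{Q^s_YT}\ln f .
$$

Let $\mathcal S(y^n)$ be the set of words $x^n$ such that

$$
\prod_if(x_i,y_i)\ge e^{nt'}\quad\text{and}\quad\prod_iT(x_i|y_i)\le e^{-n(H+\delta)}.
$$

By the law of large numbers, $T^n(\mathcal S(Y^n)|Y^n)\ge1/2$ with $Q^s$-probability tending to one. On this event $|\mathcal S(Y^n)|\ge e^{n(H+\delta)}/2$.

By (4), every word in $\mathcal S(Y^n)$ has envelope at least $e^{nt'}$. By Lemma 2, the transmitted word has envelope at most $e^{nt}$ with probability tending to one. It is then queried after all of $\mathcal S(Y^n)$, and Lemma 3 applies. ∎

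**Theorem 1 (The best fit must be a tilt).** *Let $\mathcal F$ be regular at $W$, with $J_{\mathcal F}(Q)>-\infty$. If $\mathcal F$ attains $E_r(R)$, then every maximizer $f$ of $\mathbb E_Q\ln f$ over $\overline{\mathcal F}$ satisfies*

$$
\ln f(x,y)=\lambda\ln p(x|y)+b(y)\quad\text{almost everywhere,}
$$

*for some $\lambda\ge0$ and some function $b$.*

*Proof.* Let $q$ be the posterior of $Q$. Let $\mathcal U$ be the linear space of bounded functions $u(x,y)$ with $\sum_xq(x|y)u(x,y)=0$. For $u\in\mathcal U$ and small $\epsilon>0$, the kernel $T=q(1+\epsilon u)$ satisfies

$$
\mathbb E_{Q_YT}\ln f=J_{\mathcal F}(Q)+\epsilon A_1(u),\qquad
H_{Q_YT}(X|Y)=H+\epsilon A_2(u)+O(\epsilon^2),
$$

where $A_1(u)=\mathbb E_Q[u\ln f]$ and $A_2(u)=-\mathbb E_Q[u\ln q]$. By Lemma 4, no $u$ makes both functionals positive.

If an integrable function $\xi$ has $\mathbb E_Q[u\xi]=0$ for all $u\in\mathcal U$, then it depends only on $y$. To see this, test against $u=\mathbf 1_B(y)(\mathbf 1\{x=x_0\}-q(x_0|y))$. In particular $A_2\ne0$, since $q$ is not almost everywhere uniform.

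It follows that $A_1$ vanishes on the kernel of $A_2$; otherwise, a small perturbation would make both positive. Hence $A_1=-\lambda'A_2$ with $\lambda'\ge0$. So $\ln f-\lambda'\ln q$ depends only on $y$, and $q$ is a tilt of $p$. ∎

**Corollary 1 (Posterior families).** *Let $\mathcal V$ be subexponential at $W$ and have a strictly positive member. If $\mathcal V$ attains $E_r(R)$, then, for some $\lambda>0$, the kernel $p^{(\lambda)}$ belongs to $\overline{\mathcal V}$ and maximizes $\mathbb E_Q\ln f$ over $\overline{\mathcal V}$.*

*Proof.* Let $f_0$ be the positive member. Take $T$ uniform where $\min_xf_0(x,y)\ge\eta$, and $T=f_0$ elsewhere. Then $\mathbb E_{Q_YT}\ln f_0$ is finite, and $H_{Q_YT}(X|Y)>H$ for small $\eta$. Lemma 4 therefore excludes $J_{\mathcal V}(Q)=-\infty$. By Theorem 1, every maximizer is $p^{(\lambda)}$ for some $\lambda\ge0$.

It remains to exclude the case where the uniform kernel $\upsilon$ is the only maximizer, so that $J_{\mathcal V}(Q)=-\ln a$.

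Suppose first that $\upsilon$ is not isolated in $\overline{\mathcal V}$. A nonuniform $f\in\overline{\mathcal V}$ close to $\upsilon$ has

$$
H<H_{Q_Yf}(X|Y)=-\mathbb E_{Q_Yf}\ln f<\ln a .
$$

Then (8) holds with $T=f$, a contradiction.

Suppose next that $\upsilon$ is isolated. Then $\mathcal V$ contains a version of $\upsilon$. The members that are not versions of $\upsilon$ form a family that is either empty or regular with best fit below $-\ln a$. By (7) and Lemma 2, for small $s$ the transmitted word has envelope exactly $a^{-n}$ with $Q^s$-probability tending to one. This is the smallest envelope value, so its rank is at least the lexicographic index of its correction.

That index is at most $a^{n-j}$ only if the first $j$ correction symbols all equal the first letter. This has probability at most $(\mathbb E_{Q^s}\max_xQ^s(x|Y))^j$, whose base is less than one. Taking $j=\lfloor\epsilon n\rfloor$ with $(1-\epsilon)\ln a>H$ and applying Lemma 3 gives a contradiction. ∎

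## 5 Necessity of Conditional Tilt Closure

### 5.1 Smooth channel classes

Let $\{W_\theta\}$ be indexed by an open interval $\Theta$. We call the class *smooth* if $\theta\mapsto p_\theta(x|y)$ is continuously differentiable for every $(x,y)$, and each $\theta$ has a neighborhood $U$ with

$$
\mathbb E_\theta\sup_{\theta'\in U}\max_x\big(|\ln p_{\theta'}(x|Y)|+|\partial_{\theta'}\ln p_{\theta'}(x|Y)|\big)<\infty. \tag{9}
$$

**Definition 2 (Degenerate parameter).** The parameter $\theta$ is *degenerate* if there are $\lambda>0$ and $\gamma\in\mathbb R$ such that

$$
\Psi(\alpha)=\mathbb E_\theta\Big[Z_\alpha(Y)^{1/\alpha}\sum_x\big(p_\theta^{(\alpha)}-p_\theta^{(\lambda)}\big)\big(\partial_\theta\ln p_\theta+\gamma\ln p_\theta\big)(x|Y)\Big] \tag{10}
$$

vanishes for all $\alpha>0$. Here $Z_\alpha$ is formed from $p_\theta$.

This condition involves only the channel class. It holds, for example, when the class moves along a tilt curve. Section 5.2 makes it explicit for binary input.

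**Theorem 2 (Necessity of tilt closure).** *Let $\{W_\theta\}$ be smooth. Let $\mathcal V$ be a posterior family that is subexponential at every $W_\theta$ and has a strictly positive member.*

*(i) For Lebesgue-almost every nondegenerate $\theta$ and all but countably many $\rho\in(0,1)$, the family $\mathcal V$ attains Gallager's exponent for $W_\theta$ at rate $R_\theta(\rho)$ if and only if $p_\theta^{(1/(1+\rho))}\in\overline{\mathcal V}$.*

*(ii) Suppose that almost every $\theta$ is nondegenerate. Then $\mathcal V$ attains Gallager's exponent for every $\theta$ and every rate if and only if $p_\theta^{(\alpha)}\in\overline{\mathcal V}$ for all $\theta\in\Theta$ and $\alpha\in[1/2,1]$.*

*Proof.* Both sufficiency statements follow from Proposition 1. The set

$$
K=\{(\theta,\lambda):p_\theta^{(\lambda)}\in\overline{\mathcal V}\}
$$

is closed in $\Theta\times(0,\infty)$, so necessity in (ii) follows from (i).

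Call $\alpha\in(1/2,1)$ *exceptional for $\theta$* if $(\theta,\alpha)\notin K$ but the exponent is attained at rate $R_\theta(1/\alpha-1)$. Let $B$ be the set of $\theta$ with uncountably many exceptional values. We show that every $\theta\in B$ outside a null set is degenerate.

Write $Q_{\theta,\alpha}$ for the law (1) of $W_\theta$ with $\rho=1/\alpha-1$, and put

$$
\Phi_{\theta,\alpha}(\theta',\lambda)=\mathbb E_{Q_{\theta,\alpha}}\ln p_{\theta'}^{(\lambda)}(X|Y).
$$

By (9), this function is continuously differentiable on $U\times(0,\infty)$, with

$$
\begin{aligned}
\partial_\lambda\Phi_{\theta,\alpha}&=\mathbb E_{Q_{\theta,\alpha}}\sum_x\big(p_\theta^{(\alpha)}-p_{\theta'}^{(\lambda)}\big)\ln p_{\theta'},\\
\partial_{\theta'}\Phi_{\theta,\alpha}&=\lambda\,\mathbb E_{Q_{\theta,\alpha}}\sum_x\big(p_\theta^{(\alpha)}-p_{\theta'}^{(\lambda)}\big)\,\partial_{\theta'}\ln p_{\theta'}.
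\end{aligned}\tag{11}
$$

At $\theta'=\theta$, the first expression has the strict sign of $\alpha-\lambda$. Indeed, $\sum_xp_\theta^{(\lambda)}\ln p_\theta$ is strictly increasing in $\lambda$ wherever $p_\theta$ is nonuniform.

*Step 1: one tilt serves uncountably many rates.* Let $\alpha$ be exceptional for $\theta$. By Corollary 1, some $(\theta,\lambda)\in K$ maximizes $\Phi_{\theta,\alpha}$ over $K$. By the sign property, the section $K_\theta$ has no point strictly between $\alpha$ and $\lambda$. Thus $\lambda$ is an endpoint of a component of the open set $(0,\infty)\setminus K_\theta$.

There are only countably many such endpoints. Hence each $\theta\in B$ has a value $\lambda(\theta)$ and an uncountable set $S(\theta)$ of exceptional values such that

$$
(\theta,\lambda(\theta))\ \text{maximizes}\ \Phi_{\theta,\alpha}\ \text{over}\ K\quad\text{for every }\alpha\in S(\theta). \tag{12}
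$$

*Step 2: the function $\lambda$ is Lipschitz on countably many pieces.* For each $\theta\in B$, choose one $\alpha\in S(\theta)$ and write $\Phi_\theta=\Phi_{\theta,\alpha}$. Since $\alpha\ne\lambda(\theta)$, there are an integer $k$ and a sign $\varsigma$ such that

$$
\varsigma\,\partial_\lambda\Phi_\theta\ge1/k,\qquad|\partial_{\theta'}\Phi_\theta|\le k
$$

on the square of half-width $1/k$ centered at $(\theta,\lambda(\theta))$. Partition $B$ according to $k$, $\varsigma$, and the cell containing $(\theta,\lambda(\theta))$ in a grid of mesh $1/(2k)$.

For $\theta,\theta'$ in the same piece, (12) gives $\Phi_\theta(\theta',\lambda(\theta'))\le\Phi_\theta(\theta,\lambda(\theta))$. The mean-value theorem then yields

$$
\varsigma\,(\lambda(\theta')-\lambda(\theta))\le k^2|\theta'-\theta|.
$$

Exchanging $\theta$ and $\theta'$ shows that $\lambda$ is $k^2$-Lipschitz on the piece.

*Step 3: stationarity.* Fix a piece $B'$ and extend $\lambda$ from $B'$ to a Lipschitz function on $\mathbb R$. The extension is differentiable almost everywhere. All but countably many points of $B'$ are limits of points of $B'$ from both sides. Neither fact requires $B'$ to be measurable.

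Let $\theta\in B'$ have both properties, and let $\alpha\in S(\theta)$. The function $\theta'\mapsto\Phi_{\theta,\alpha}(\theta',\lambda(\theta'))$ is differentiable at $\theta$. By (12), its restriction to $B'$ is maximal at $\theta$, so its derivative there is zero. By (11), this says that $\Psi(\alpha)=0$, with $\lambda=\lambda(\theta)$ and $\gamma=\lambda'(\theta)/\lambda(\theta)$. These two constants do not depend on $\alpha\in S(\theta)$.

*Step 4: analytic continuation.* Put $r_x=p_\theta(x|y)/\max_{x'}p_\theta(x'|y)\in(0,1]$. Choose $\kappa>0$ with $(a-1)e^{-\pi/(2\kappa)}\le1/2$. In the sector $|\operatorname{Im}\alpha|<\kappa\operatorname{Re}\alpha$, any term $r_x^\alpha$ with negative real part has modulus at most $e^{-\pi/(2\kappa)}$. One term equals $1$. Therefore

$$
\operatorname{Re}\sum_xr_x^\alpha\ge\tfrac12,\qquad\Big|\sum_xr_x^\alpha\Big|\le a .
$$

Thus $Z_\alpha^{1/\alpha}$ and $p_\theta^{(\alpha)}$ extend analytically to the sector, with locally uniform bounds independent of $y$. By (9), $\Psi$ is analytic there. It vanishes on the uncountable set $S(\theta)\subset(1/2,1)$, and hence identically. So $\theta$ is degenerate. ∎

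**Remark 1.** For a class with several parameters, the theorem applies along every smooth curve in the class. It imposes no parametric structure on $\mathcal V$.

### 5.2 Binary input

Let $\mathcal A=\{0,1\}$, $L=\ln[p_\theta(0|Y)/p_\theta(1|Y)]$, and $\dot L=\partial_\theta L$.

**Proposition 2 (Binary degeneracy criterion).** *In a smooth binary-input class, $\theta$ is degenerate if and only if, for some constant $\gamma_0$,*

$$
\mathbb E_\theta\big[\operatorname{sgn}(L)\,\dot L\,\big|\,|L|\big]=\gamma_0|L|\quad\text{almost surely.} \tag{13}
$$

*Proof.* Fix $\lambda>0$ and $\gamma\in\mathbb R$. Define

$$
\omega_\alpha(r)=\cosh(\alpha r/2)^{1/\alpha},\qquad\tau(r)=\tanh(\lambda r/2),\qquad k_\alpha(r)=\omega_\alpha(r)\big[\tanh(\alpha r/2)-\tau(r)\big].
$$

Define a signed measure on $(0,\infty)$ by

$$
\nu(A)=\mathbb E_\theta\left[\mathbf 1\{|L|\in A\}\,\frac{\operatorname{sgn}(L)\dot L+\gamma|L|}{\cosh(L/2)}\right].
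$$

By (9), $\int e^{r/2}\,d|\nu|<\infty$. Since $Z_\alpha^{1/\alpha}=2^{1/\alpha-1}\omega_\alpha(L)/\cosh(L/2)$, equation (10) becomes

$$
\Psi(\alpha)=2^{1/\alpha-2}\int k_\alpha\,d\nu .
$$

Condition (13) with $\gamma_0=-\gamma$ says that $\nu=0$. It therefore suffices to show that $\int k_\alpha\,d\nu=0$ for all $\alpha>0$ forces $\nu=0$.

We expand at $\alpha=0$. Write $\omega_\alpha(r)=e^{r\psi(\alpha r)}$, where $\psi(u)=u^{-1}\ln\cosh(u/2)$ is analytic near zero and $\psi(0)=0$. Choose $u_0>0$ so small that $\psi$ is analytic, $|\psi(u)|\le1/4$, and $|\tanh(u/2)|\le1$ for complex $|u|\le2u_0$. Then $|k_\alpha(r)|\le2e^{r/4}$ for complex $|\alpha|\le2u_0/r$. By Cauchy's estimate, the Taylor coefficients $\kappa_j(r)$ of $\alpha\mapsto k_\alpha(r)$ satisfy

$$
|\kappa_j(r)|\le2e^{r/4}(r/2u_0)^j .
$$

For real $\alpha>0$ there are two cases.

- If $\alpha r\le u_0$, the remainder after $N$ terms is at most $4e^{r/4}(\alpha r/2u_0)^N$.
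- If $\alpha r>u_0$, the first $N$ terms sum to at most $2Ne^{r/4}(\alpha r/u_0)^N$ in absolute value. Also $|k_\alpha(r)|\le e^{r/2-c_0/\alpha}$, where $c_0=u_0/2-\ln\cosh(u_0/2)>0$.

In both cases,

$$
\Big|k_\alpha(r)-\sum_{j<N}\alpha^j\kappa_j(r)\Big|\le c_N\,\alpha^Ne^{r/2},
$$

with $c_N$ independent of $\alpha$ and $r$. Integrating and letting $\alpha\downarrow0$ gives, by induction, $\int\kappa_j\,d\nu=0$ for every $j$.

Define the linear functional

$$
\mathcal T(\varphi)=\int(2\varphi'-\tau\varphi)\,d\nu .
$$

Since $2\partial_r\omega_\alpha=\tanh(\alpha r/2)\,\omega_\alpha$, we have $\kappa_j=2S_j'-\tau S_j$, where $\omega_\alpha=\sum_j\alpha^jS_j$. The series $\ln\omega_\alpha=\alpha r^2/8-\alpha^3r^4/192+\cdots$ consists of terms $\alpha^{2i-1}r^{2i}$. Hence $S_j$ is an even polynomial with leading term $(r^2/8)^j/j!$. It follows that $\mathcal T$ annihilates every even polynomial.

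The function $\xi\mapsto\mathcal T(\cos\xi r)$ is analytic for $|\operatorname{Im}\xi|<1/2$, and all its derivatives vanish at zero. So it vanishes on $\mathbb R$. By Fourier inversion, $\mathcal T(\varphi)=0$ for every even $\varphi\in C_c^\infty(\mathbb R)$.

Take $\varphi=\omega_\lambda\chi$ with $\chi\in C_c^\infty(\mathbb R)$ even. Then $2\varphi'-\tau\varphi=2\omega_\lambda\chi'$. On $(0,\infty)$, the derivative $\chi'$ can be any function in $C_c^\infty(0,\infty)$. Therefore $\nu=0$. ∎

**Corollary 2 (Monotone reliabilities).** *In a smooth binary-input class with real output, suppose that each $L_\theta(y)$ is odd and strictly increasing in $y$. Then $\theta$ is degenerate if and only if $\partial_\theta L_\theta$ is almost everywhere a constant multiple of $L_\theta$.*

*Proof.* The function $\operatorname{sgn}(L)\dot L$ is even in $y$, and $|L|$ determines $|y|$. The conditional expectation in (13) can therefore be removed. ∎

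For such channels, the only degenerate variation is a first-order rescaling of all reliabilities, which does not affect the matched order.

## 6 Generalized-Gaussian BPSK and the Smallest Decoder Family

Let $Y=(-1)^X+N$, where $N$ has density proportional to $\exp[-(|z|/\sigma)^\beta]$. The log-likelihood ratio is

$$
L_{\beta,\sigma}(y)=\operatorname{sgn}(y)\,\sigma^{-\beta}\ell_\beta(|y|),\qquad\ell_\beta(r)=(r+1)^\beta-|r-1|^\beta .
$$

As observed in [1], $p_{\beta,\sigma}^{(1/(1+\rho))}=p_{\beta,\,\sigma(1+\rho)^{1/\beta}}$. Fix

$$
\Theta_0=[\beta_-,\beta_+]\times[\sigma_-,\sigma_+],\qquad1\le\beta_-<\beta_+\le2,\quad0<\sigma_-\le\sigma_+ .
$$

**Theorem 3 (Optimal enlargement).**

*(i) Let $\mathcal V$ be any posterior family that is subexponential at every channel in $\Theta_0$ and has a strictly positive member. It attains Gallager's exponent for all these channels and all rates if and only if*

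$$
\overline{\mathcal V}\supseteq\{p_{\beta,s}:\beta_-\le\beta\le\beta_+,\ \sigma_-\le s\le2^{1/\beta}\sigma_+\}.
$$

*(ii) The family indexed by $[\beta_-,\beta_+]\times[\sigma_-,\widetilde\sigma_+]$ does so if and only if $\widetilde\sigma_+\ge2^{1/\beta_-}\sigma_+$.*

*(iii) Consider the minimax order of [1], which is the envelope order of the family indexed by $\Theta_0$. Fix $\sigma\in[\sigma_-,\sigma_+]$. For almost every $\beta\in[\beta_-,\beta_+]$ and all but countably many $\rho\in(0,1)$, it attains Gallager's exponent at rate $R_{\beta,\sigma}(\rho)$ if and only if $\sigma(1+\rho)^{1/\beta}\le\sigma_+$.*

*Proof.* Fix $\sigma$ and let $\beta$ vary in $(\beta_-,\beta_+)$. Both $L$ and $\partial_\beta L$ are bounded by a constant multiple of $(1+|y|)^3$, so this class is smooth. For $\beta>1$, differentiation shows that $\ell_\beta$ is strictly increasing. For $r\ge2$,

$$
\ell_\beta(r)=\beta\int_{r-1}^{r+1}u^{\beta-1}\,du,\qquad\text{so}\qquad\partial_\beta\ln\ell_\beta(r)\ge\frac1\beta+\ln(r-1).
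$$

Thus $\partial_\beta L/L$ tends to infinity with $y$. By Corollary 2, every $\beta\in(\beta_-,\beta_+)$ is nondegenerate.

Apply Theorem 2(ii) for each $\sigma$ and take closures to obtain necessity in (i). Proposition 1 gives sufficiency.

Families indexed by compact rectangles with shapes in $[1,2]$ are subexponential at these channels [1, Theorem 14 and the proof of Theorem 15]. They are closed, being continuous images of compact sets. The parametrization is injective because $L_{\beta,s}(y)\sim2\beta s^{-\beta}y^{\beta-1}$ as $y\to\infty$. Statements (ii) and (iii) now follow from (i) and Theorem 2(i), respectively. ∎

In particular, if the scale is known and only the shape is uncertain, the minimax order loses exponent for almost every shape and almost every rate between the critical rate and the mutual information.

## 7 Generalized-Likelihood Orders and the Size of the Loss

### 7.1 Generalized-likelihood decoding

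Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. Assume that $w_\theta(y|x)$ is continuous in $\theta$ and bounded by an integrable function $g(y)$. The *generalized-likelihood order* sorts words by $\sup_\theta\prod_iw_\theta(y_i|x_i)$.

This is the envelope order of $\mathcal F=\{w_\theta/g\}$. The family is compact. It is regular at every channel by the uniform law of large numbers for bounded functions that depend continuously on a compact parameter [15].

In this section, the class is *smooth* if $w_\theta$ is continuously differentiable in the interior of $\Theta$ and each interior $\theta$ has a neighborhood $U$ with

$$
\mathbb E_\theta\sup_{\theta'\in U}\max_x\big(|\ln(w_{\theta'}(Y|x)/g(Y))|+\|\nabla\ln w_{\theta'}(Y|x)\|\big)<\infty .
$$

It is *tilt-free* if $p_{\theta'}=p_\theta^{(\lambda)}$ almost everywhere, with $\lambda\ge0$, implies $\theta'=\theta$.

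**Theorem 4 (Universality of generalized-likelihood decoding).**

*(i) For every $\theta$ and $R$, we have $E_{\mathcal F}(R;\theta)\ge\min_{\theta'}E_r(R;\theta')$.*

*(ii) Let the class be smooth and tilt-free. If $\mathcal F$ attains $E_r(R;\theta)$ at an interior $\theta$, with $0<R<I_\theta$, then*

$$
E_r(R;\theta')\le E_r(R;\theta)+o(\|\theta'-\theta\|)\quad\text{as }\theta'\to\theta. \tag{14}
$$

*In particular, the exponent is lost wherever $\nabla_\theta E_r(R;\theta)$ exists and is nonzero.*

*(iii) Let the class be smooth and tilt-free, and let $0<R<\min_\theta I_\theta$. Then $\mathcal F$ attains $E_r(R;\theta)$ for every $\theta$ if and only if $E_r(R;\theta)$ is constant on $\Theta$.*

*Proof.* For a positive function $w$ and $\alpha=1/(1+\rho)$, put

$$
A_\rho(w)=a^{-1}\int\Big(\sum_xw(y|x)^\alpha\Big)^{1+\rho}d\mu .
$$

Then $A_\rho(w_\theta)=e^{\Lambda_\theta(\rho)}$. By dominated convergence, this is jointly continuous in $(\theta,\rho)$. Hence $E_r(R;\theta)$ is continuous in $\theta$.

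For (i), let $E_*=\min_{\theta'}E_r(R;\theta')$ and fix $\epsilon>0$. Dominated convergence and compactness give a finite cover $U_1,\dots,U_N$ of $\Theta$ and numbers $\rho_j\in[0,1]$ such that $\overline w_j=\sup_{\theta'\in U_j}w_{\theta'}$ satisfies

$$
\rho_jc-\ln A_{\rho_j}(\overline w_j)\ge E_*-\epsilon .
$$

Let $G^j$ be the rank under the product metric $\overline w_j^{\,n}$. Interleaving these lists gives a rank function $G'\le N\min_jG^j$.

Put $\widehat w=\sup_{\theta'}w_{\theta'}^n$ and $\phi(k)=\min\{1,ke^{-nc}\}$. Sorting by $\widehat w$ minimizes $\sum_{x^n}\widehat w\,\phi(G)$ over rank functions $G$. Since $w_\theta^n\le\widehat w\le\sum_j\overline w_j^{\,n}$,

$$
\mathbb E_\theta\phi(G_n)\le\sum_ja^{-n}\int\sum_{x^n}\overline w_j^{\,n}\,(NG^je^{-nc})^{\rho_j}\,d\mu^n\le N\sum_je^{-n\rho_jc}A_{\rho_j}(\overline w_j)^n .
$$

The last step uses $G^j(x^n)\le\sum_{\tilde x^n}\big(\overline w_j^{\,n}(y^n|\tilde x^n)/\overline w_j^{\,n}(y^n|x^n)\big)^{1/(1+\rho_j)}$. The right side is at most $N^2e^{-n(E_*-\epsilon)}$, and (5) proves (i).

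For (ii), let $Q$ and $H$ be as in (3) for $W_\theta$. Smoothness gives $J_{\mathcal F}(Q)>-\infty$. By Theorem 1, a best-fitting parameter has a posterior that is a tilt of $p_\theta$, so it equals $\theta$. Thus the differentiable function $\theta'\mapsto\mathbb E_Q\ln(w_{\theta'}/w_\theta)$ is maximal at $\theta$ and is $o(\|\theta'-\theta\|)$. Applying (2) to $W_{\theta'}$ and using $H\le c$ gives

$$
E_r(R;\theta')\le D(Q\|P_{\theta'})+c-H=E_r(R;\theta)-\mathbb E_Q\ln(w_{\theta'}/w_\theta).
$$

This proves (14).

For (iii), sufficiency follows from (i). Conversely, (14) makes every upper Dini derivative of the continuous function $E_r(R;\cdot)$ nonpositive in the interior. The function is therefore nonincreasing in both directions along each interior segment, and so is constant. ∎

**Example 1 (Loss at every rate below the mutual information).** The receiver observes a fair state bit and the output of a binary symmetric channel. In state $0$, the crossover probability is a known $\delta_0\in(0,1/2)$. In state $1$, it is an unknown $\theta$ in a compact subinterval of $(0,1/2)$.

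State $0$ makes the class tilt-free. For $\rho>0$, we have $\partial_\theta\Lambda_\theta(\rho)>0$, so (14) fails as $\theta'\uparrow\theta$. The exponent is thus lost at every interior $\theta$ and every $0<R<I_\theta$. The output is uniform for all $\theta$, so the generalized-likelihood order is also the minimax order of [1].

**Example 2 (Nondegeneracy cannot be dropped).** The receiver observes a state $S$, uniform on $\mathbb R/\mathbb Z$, and the output of a binary symmetric channel with crossover probability $\delta(S+\theta)$. Here $\theta\in[0,1]$, and $\delta$ is a smooth nonconstant periodic function with values in $(0,1/2)$.

All channels have the same exponent and the same output law. By Theorem 4(i), the family $\mathcal V=\{p_\theta\}$ attains Gallager's exponent for all channels and rates. It is closed, and $C_n=O(n)$ because $\ln p_\theta$ is uniformly Lipschitz in $\theta$. It contains no tilt of order $\alpha<1$, since such a tilt lowers the maximal reliability.

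### 7.2 The worst-case fraction of the exponent

**Theorem 5 (One half is retained).** *If $\mathcal V$ is subexponential at $W$ and $p\in\overline{\mathcal V}$, then $E_{\mathcal V}(R)\ge E_r(R)/2$ at every rate. For every $\epsilon>0$, there are a class of two binary symmetric channels and a rate at which the minimax order satisfies $0<E_{\mathcal V}(R)\le(1/2+\epsilon)E_r(R)$ on one of the channels.*

*Proof.* Fix $\rho\in(0,1]$, and put $\alpha=1/(1+\rho)$ and $s=1-\alpha$. We have $G_n\le C_n/\prod_ip(X_i|Y_i)$. Equation (5) and Hölder's inequality give

$$
\overline P_e\le e^{-nsc+o(n)}\,\mathbb E_P\Big[C_n^s\prod_iZ_\alpha(Y_i)\Big]\le e^{-nsc+o(n)}(\mathbb E_PC_n)^s\,e^{n\alpha\Lambda(\rho)}.
$$

By Lemma 1, $E_{\mathcal V}(R)\ge(\rho c-\Lambda(\rho))/(1+\rho)$. This proves the first claim.

For the second, let the true crossover probability be $1/2-t$ and the other be $1/2+t^2$, with $t$ small. A word at relative distance $1/2-u$ from the output has normalized log-posteriors

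$$
\tfrac12\ln(\tfrac14-t^2)+u\ln\frac{1+2t}{1-2t}\qquad\text{and}\qquad\tfrac12\ln(\tfrac14-t^4)-u\ln\frac{1+2t^2}{1-2t^2}.
$$

The first equals $b=\tfrac12\ln(\tfrac14-t^4)$ at a point $u_*=t/2+O(t^3)$. For $0<u<u_*$, both are below $b$. For $u\le0$, the second is at least $b$.

A transmitted word with $0<u<u_*$ is therefore preceded by at least half of all words. By (5) and the binomial large-deviation estimate, at every rate,

$$
E_{\mathcal V}(R)\le D\big(\mathrm{Bern}(\tfrac12-u_*)\,\big\|\,\mathrm{Bern}(\tfrac12-t)\big)=\frac{t^2}{2}(1+o(1)).
$$

At $R=t^3$, the choice $\rho=1$ gives

$$
E_r(R)\ge\ln2-\ln\big(1+\sqrt{1-4t^2}\big)-t^3=t^2(1+o(1)).
$$

Letting $t\downarrow0$ completes the proof. ∎

## 8 Conclusion

On smooth nondegenerate classes, tilt closure characterizes the subexponential posterior families with a positive member whose envelope orders attain Gallager's exponent at all rates. For generalized-Gaussian BPSK with uncertain shape, the scale range used in [1] is the smallest possible rectangular enlargement. On smooth tilt-free classes, generalized-likelihood decoding is universal at a rate below all the mutual informations exactly when the channels share the same exponent there.

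The converses concern blocklength-independent envelopes of product metrics. They do not cover posterior families of exponential complexity. For input alphabets with more than two letters, nondegeneracy must be checked from (10); we have not obtained an analogue of (13).
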